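# Graphon Filter Convergence: A Proof from Two Families of Test Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph filters can be transferred between large graphs because their outputs converge to those of a graphon filter. Ruiz, Chamon and Ribeiro stated this for Lipschitz filters and non-derogatory graphons. We give a short proof that holds for every graphon, when edge weights lie in $[0,1]$ and a single node labeling makes the graphs converge in cut norm and the inputs converge in $L_2$. The proof tests the shift operator on indicator functions and the filter on graphon eigenfunctions. It needs no eigenvalue or eigenvector convergence, no operator-norm convergence and no polynomial approximation. It also covers bounded filters that are continuous at the graphon eigenvalues. The requirement of a common labeling was added in the journal version of the original work, and we show by example that the theorem is false without it.**

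***Index Terms*—graphons, graph filters, cut norm, transferability, graph signal processing**

## I. Introduction

A graph filter is specified by a scalar function $h$, so one filter can be run on networks of any size. For this to be useful, similar networks carrying similar inputs should produce similar outputs. Ruiz, Chamon and Ribeiro formalized this using graphons, the limits of dense graph sequences [3]. Their main theorem [1, Thm. 2] says that if graph signals converge to a graphon signal, $h$ is Lipschitz and the graphon has no repeated eigenvalues, then the filter outputs also converge.

Existing proofs obtain this conclusion from stronger statements. The journal version [2], which removes the restriction on repeated eigenvalues, proves convergence of eigenvalues and eigenspaces and treats the frequencies near zero separately. The shortest route we know is that of Maskey, Levie and Kutyniok [4], also taken by Ji, Jian and Tay for generalized graphons [5]. It first bounds the operator norm of a kernel in terms of its cut norm (see [6]), then passes to polynomials of the shift operator, and finally reaches continuous filters through the Weierstrass theorem. The result is convergence of the filters in operator norm.

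We bypass all three stages. The theorem concerns one limit signal at a time, and the filters are uniformly bounded, so it suffices to check convergence on convenient test signals. Explicitly, on an indicator function the error of the shift is controlled by the definition of the cut norm. On a graphon eigenfunction, Parseval's identity bounds the error of the filter by the Lipschitz constant times the error of the shift. Both families span dense subspaces, and this proves the theorem (Theorem 1). The only spectral input is the existence of an eigenbasis, which is already needed to define the filter.

The ingredients have precedents. The indicator estimate is the easiest case of the norm comparisons in [6]. The eigenfunction estimate is the single-mode case of the transferability inequality of Levie, Huang, Bucci, Bronstein and Kutyniok [7], which is the closest earlier idea and was developed for sampled Laplacians. The same calculation underlies the Lipschitz bound in Hilbert–Schmidt norm [8]. That continuous functions preserve strong convergence of uniformly bounded self-adjoint operators is also classical [9]. Our contribution is the reduction of the graphon theorem to these two estimates, both of which we prove in full.

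One hypothesis needs care. The definition of convergence printed in [1] lets the signals be permuted without regard to the graphs, and under that literal reading the theorem is false (Section V-A). We use the corrected definition from [2], in which one labeling serves both. Proposition 1 identifies exactly what a labeling must satisfy when the 4-cycle densities converge, and it allows arbitrary real edge weights. A second example (Section V-B) exhibits a discontinuous filter whose outputs converge although operator-norm convergence fails.

## II. Preliminary definitions

### A. Graphs and graphons

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. A graph $\mathbf G_n$ on $n$ nodes is given by its symmetric adjacency matrix $\mathbf S_n$. Except in Proposition 1, its entries lie in $[0,1]$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. The induced graphon $\mathbf W_n$ equals $[\mathbf S_n]_{ij}$ on $I_i\times I_j$.

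For a finite simple graph $\mathbf F=(\mathcal V,\mathcal E)$, the homomorphism densities are

$$t(\mathbf F,\mathbf W)=\int_{[0,1]^{\mathcal V}}\prod_{\{i,j\}\in\mathcal E}\mathbf W(u_i,u_j)\prod_{i\in\mathcal V}du_i,\qquad t(\mathbf F,\mathbf G_n)=t(\mathbf F,\mathbf W_n).$$

The cut norm of a bounded kernel $\mathbf U$ is

$$\|\mathbf U\|_\square=\sup_{A,B}\Big|\int_{A\times B}\mathbf U(u,v)\,du\,dv\Big|, \tag{1}$$

where $A$ and $B$ range over measurable subsets of $[0,1]$.

### B. Graph signals and graph filters

We identify a graph signal $\mathbf x\in\mathbb R^n$ with the step function equal to $[\mathbf x]_i$ on $I_i$. All signals then belong to $L_2=L_2([0,1])$. We write $\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|$ for its norm and the associated operator norm.

Given an orthogonal diagonalization $\mathbf S_n=\mathbf V_n\mathbf\Lambda_n\mathbf V_n^{\mathsf T}$, the graph filter with frequency response $h$ is

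$$h(\mathbf S_n/n)=\mathbf V_n\,h(\mathbf\Lambda_n/n)\,\mathbf V_n^{\mathsf T}.$$

Relabeling the nodes permutes the input and the output of this filter in the same way.

## III. Graphon signals and graphon filters

A graphon signal is a pair $(\mathbf W,\phi)$ with $\phi\in L_2$.

**Definition 1** (Convergence of graph signals [2, Def. 2])**.** The sequence $\{(\mathbf G_n,\mathbf x_n)\}$ converges to $(\mathbf W,\phi)$ if $t(\mathbf F,\mathbf G_n)\to t(\mathbf F,\mathbf W)$ for every finite simple $\mathbf F$, and the nodes of each $\mathbf G_n$ can be labeled so that

$$\|\mathbf W_n-\mathbf W\|_\square\to0\qquad\text{and}\qquad\|\mathbf x_n-\phi\|\to0. \tag{2}$$

The shift operator of $\mathbf W$ is

$$(Tf)(v)=\int_0^1\mathbf W(u,v)f(u)\,du.$$

It is compact and self-adjoint, with $\|T\|\le1$. By the spectral theorem, $L_2$ has an orthonormal basis $\{\varphi_j\}$ with $T\varphi_j=\lambda_j\varphi_j$ and $\lambda_j\in[-1,1]$. This basis includes a basis of the null space of $T$.

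**Definition 2** (Graphon filter)**.** For bounded $h:[-1,1]\to\mathbb R$, set

$$h(T)f=\sum_j h(\lambda_j)\langle f,\varphi_j\rangle\varphi_j. \tag{3}$$

Thus $\|h(T)\|\le\sup|h|$, and $h(T)$ multiplies every eigenfunction with eigenvalue $\lambda$ by $h(\lambda)$.

Let $T_n$ be the shift operator of $\mathbf W_n$. It acts on step functions as the matrix $\mathbf S_n/n$, so the eigenvectors of that matrix are eigenfunctions of $T_n$ with the same eigenvalues. Since they span $\mathbb R^n$,

$$h(\mathbf S_n/n)\,\mathbf x=h(T_n)\,\mathbf x\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{4}$$

## IV. Convergence of graph filter responses

The following standard fact lets us work with test signals.

**Lemma 1.** Let $E_n$ be linear operators on $L_2$ with $\|E_n\|\le C$. If $E_nf\to0$ for every $f$ in a set $\mathcal D$, then $E_nf\to0$ for every $f$ in the closed linear span of $\mathcal D$.

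*Proof.* For any $g$ in the span of $\mathcal D$ we have $E_ng\to0$, so $\limsup_n\|E_nf\|\le C\|f-g\|$. The right side can be made arbitrarily small. $\square$

**Theorem 1** (Convergence of filter outputs)**.** Let $\mathbf W$ be any graphon, and let $\{(\mathbf G_n,\mathbf x_n)\}$ converge to $(\mathbf W,\phi)$ in the sense of Definition 1. Let $h:[-1,1]\to\mathbb R$ be $L$-Lipschitz and put $\mathbf y_n=h(\mathbf S_n/n)\mathbf x_n$. Then $\{(\mathbf G_n,\mathbf y_n)\}$ converges to $(\mathbf W,h(T)\phi)$ in the same sense, with the same labelings.

*Proof.* Fix labelings satisfying (2). The graphs are unchanged by filtering, so we only need to show that $\|\mathbf y_n-h(T)\phi\|\to0$.

*Step 1: test the shift on indicators.* Let $A\subseteq[0,1]$ be measurable and put $g=(T_n-T)\mathbf 1_A$. Then $|g|\le1$, and $\int_Bg=\int_{A\times B}(\mathbf W_n-\mathbf W)$ for every measurable $B$. Hence

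$$\|g\|^2\le\int_{\{g>0\}}g-\int_{\{g<0\}}g\le2\|\mathbf W_n-\mathbf W\|_\square\to0. \tag{5}$$

Indicators span a dense subspace, so Lemma 1 gives $T_nf\to Tf$ for every $f\in L_2$.

*Step 2: test the filter on eigenfunctions.* Let $T\varphi=\lambda\varphi$. Expand $\varphi$ in an orthonormal eigenbasis $\{\psi_i\}$ of $T_n$, with eigenvalues $\mu_i$. By Parseval's identity and Step 1,

$$\begin{aligned}\|h(T_n)\varphi-h(T)\varphi\|^2&=\sum_i\big(h(\mu_i)-h(\lambda)\big)^2\langle\varphi,\psi_i\rangle^2\\&\le L^2\sum_i(\mu_i-\lambda)^2\langle\varphi,\psi_i\rangle^2=L^2\|T_n\varphi-T\varphi\|^2\to0.\end{aligned} \tag{6}$$

The eigenfunctions of $T$ span a dense subspace and $\|h(T_n)-h(T)\|\le2\sup|h|$, so Lemma 1 gives $h(T_n)\phi\to h(T)\phi$. Finally, by (4),

$$\|\mathbf y_n-h(T)\phi\|\le\sup|h|\cdot\|\mathbf x_n-\phi\|+\|h(T_n)\phi-h(T)\phi\|\to0. \tag{7}$$

This completes the proof. $\square$

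Theorem 1 contains [1, Thm. 2], with the corrected definition of convergence, and its extension to repeated eigenvalues in [2]. No eigenvector of a graph is ever matched with an eigenfunction of the graphon. This is why multiplicities, spectral gaps and the accumulation of eigenvalues at zero play no role. The rest of the paper is not needed for Theorem 1.

Estimate (6) uses the regularity of $h$ only at the point $\lambda$. A device familiar from Korovkin's theorem [10] therefore weakens the hypothesis on the filter. The result is a graphon counterpart of Rellich's theorem on convergence of spectral projections [11, Sec. VIII.7].

**Corollary 1** (Filters that are not Lipschitz)**.** Theorem 1 remains true if $h$ is only bounded on $[-1,1]$ and continuous at each $\lambda_j$ for which $\langle\phi,\varphi_j\rangle\ne0$. In particular, it holds for every continuous $h$.

*Proof.* Fix such a $j$ and $\varepsilon>0$. Choose $\delta>0$ so that $|h(\mu)-h(\lambda_j)|\le\varepsilon$ whenever $|\mu-\lambda_j|\le\delta$, and put $K=2\sup|h|/\delta$. Then

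$$\big(h(\mu)-h(\lambda_j)\big)^2\le\varepsilon^2+K^2(\mu-\lambda_j)^2\qquad\text{for all }\mu\in[-1,1].$$

Using this bound in (6) gives $\limsup_n\|h(T_n)\varphi_j-h(T)\varphi_j\|\le\varepsilon$, and $\varepsilon$ is arbitrary. The signal $\phi$ lies in the closed span of these $\varphi_j$, so Lemma 1 and (7) apply as before. $\square$

The setting of [1] also mentions real edge weights, and it makes no reference to the cut norm. The next result covers this setting. It shows that the only condition one must add to [1] is that the labeling reproduce the edge density between each fixed pair of sets. Its proof replaces Step 1 by a Radon–Riesz type argument with the 4-cycle $\mathbf C_4$. For related uses of subgraph densities to strengthen weak convergence of graphons, see [12].

**Proposition 1** (What the labeling must satisfy)**.** Let $\mathbf W$ be a graphon, and let $\mathbf G_n$ be labeled graphs with arbitrary real symmetric adjacency matrices. Suppose that $t(\mathbf C_4,\mathbf G_n)\to t(\mathbf C_4,\mathbf W)$. The following are equivalent.

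(a) $\int_{A\times B}(\mathbf W_n-\mathbf W)\to0$ for each fixed pair of measurable sets $A,B$.

(b) $h(\mathbf S_n/n)\mathbf x_n\to h(T)\phi$ in $L_2$ whenever $h:\mathbb R\to\mathbb R$ is Lipschitz and $\mathbf x_n\to\phi$ in $L_2$.

*Proof.* Assume (a). The density $t(\mathbf C_4,\mathbf G_n)$ is the integral of the square of the kernel of $T_n^2$, that is, the squared Hilbert–Schmidt norm of $T_n^2$. The same holds for $\mathbf W$ and $T$. Therefore

$$\|T_n\|^4\le t(\mathbf C_4,\mathbf G_n)=\sum_j\|T_n^2\varphi_j\|^2,\qquad t(\mathbf C_4,\mathbf W)=\sum_j\lambda_j^4.$$

In particular, the $T_n$ are uniformly bounded. Approximating $\varphi_j$ by simple functions, we obtain from (a) that $a_{nj}:=\langle T_n\varphi_j,\varphi_j\rangle\to\lambda_j$ for each $j$. By Cauchy–Schwarz,

$$a_{nj}^4\le\|T_n\varphi_j\|^4=\langle T_n^2\varphi_j,\varphi_j\rangle^2\le\|T_n^2\varphi_j\|^2.$$

Thus, for each fixed $k$,

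$$\|T_n\varphi_k\|^4\le t(\mathbf C_4,\mathbf G_n)-\sum_{j\ne k}a_{nj}^4,$$

and Fatou's lemma gives $\limsup_n\|T_n\varphi_k\|^4\le\lambda_k^4$. It follows that

$$\|T_n\varphi_k-T\varphi_k\|^2=\|T_n\varphi_k\|^2-2\lambda_ka_{nk}+\lambda_k^2\to0.$$

Step 2 and (7) now yield (b), with $[-1,1]$ replaced by a bounded interval containing all the spectra.

Conversely, assume (b). Take $h(\lambda)=\lambda$, and let $[\mathbf x_n]_i$ be the average of $\mathbf 1_A$ over $I_i$. Then $\mathbf x_n\to\mathbf 1_A$ in $L_2$ and $T_n\mathbf x_n=T_n\mathbf 1_A$, so (b) gives $T_n\mathbf 1_A\to T\mathbf 1_A$. Taking inner products with $\mathbf 1_B$ gives (a). $\square$

## V. Examples

Both examples use the orthonormal basis of $L_2$ formed by the constant $1$ and the functions $c_k(u)=\sqrt2\cos(k\pi u)$, $k\ge1$. Define

$$\mathbf W(u,v)=\frac12+\sum_{k\ge1}\Big(-\frac16\Big)^kc_k(u)c_k(v). \tag{8}$$

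The series converges uniformly and is at most $2/5$ in absolute value, so $\mathbf W$ is a continuous graphon. Its eigenvalues are $1/2$ and $(-1/6)^k$ for $k\ge1$. They are simple and nonzero, with infinitely many of each sign. Hence $\mathbf W$ is non-derogatory in the sense of [1].

### A. Graphs and signals must share a labeling

Read literally, [1, Def. 1] requires only that the homomorphism densities converge and that some permutation of $\mathbf x_n$ converge to $\phi$. We show that this does not suffice.

Put $u_i=(i-\tfrac12)/n$, $[\mathbf S_n]_{ij}=\mathbf W(u_i,u_j)$ and $[\mathbf x_n]_i=c_2(u_i)$. Then $\mathbf W_n\to\mathbf W$ and $\mathbf x_n\to c_2$ uniformly, so all homomorphism densities converge. For $h(\lambda)=\lambda$, Theorem 1 gives $\mathbf y_n\to c_2/36$, and therefore $\|\mathbf y_n\|\to1/36$.

Now observe that $c_2(u)=c_1(\tau(u))$, where $\tau(u)=\min(2u,2-2u)$. In increasing order, the numbers $\tau(u_i)$ are $1/n,1/n,3/n,3/n,\dots$, and the $k$th of them is an endpoint of $I_k$. A permutation of $\mathbf x_n$ thus converges uniformly to $c_1$.

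Under the literal definition, the inputs would converge to $(\mathbf W,c_1)$. The theorem would then require a permutation of $\mathbf y_n$ to converge to $Tc_1=-c_1/6$, which has norm $1/6$. This is impossible, because permutations preserve norms.

### B. Output convergence without operator-norm convergence

Consider the ideal filter $h=\mathbf 1_{(0,1]}$. Since $0$ is not an eigenvalue of (8), $h$ is continuous at every eigenvalue. By Corollary 1, its outputs converge along every sequence that converges to a signal on $\mathbf W$ in the sense of Definition 1.

However, $h(T)$ is a projection of infinite rank, whereas $h(T_n)$ has rank at most $n$. Some unit vector in the range of $h(T)$ is therefore annihilated by $h(T_n)$, so $\|h(T_n)-h(T)\|\ge1$ for every $n$. Here the outputs converge even though the operator-norm convergence used in [4], [5] fails.

## VI. Conclusions

For graphs with weights in $[0,1]$, labeled so that graphs and inputs converge together, convergence of Lipschitz filter outputs follows from two estimates: (5) on indicators and (6) on eigenfunctions. The argument holds for every graphon and extends to bounded filters that are continuous at the frequencies present in the limit signal. It does not give the uniformity over inputs that [4] obtains for continuous filters. The theorem of [1] does not require that uniformity, and dispensing with it is what shortens the proof.

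## References

[1] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon filters: Signal processing in very large graphs," in *Proc. 28th Eur. Signal Process. Conf. (EUSIPCO)*, 2020.

[2] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon signal processing," *IEEE Trans. Signal Process.*, vol. 69, 2021, arXiv:2003.05030.

[3] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[4] S. Maskey, R. Levie, and G. Kutyniok, "Transferability of graph neural networks: An extended graphon approach," *Appl. Comput. Harmon. Anal.*, vol. 63, 2023, arXiv:2109.10096.

[5] F. Ji, X. Jian, and W. P. Tay, "Modeling sparse graph sequences and signals using generalized graphons," arXiv:2312.08124, 2023.

[6] S. Janson, "Graphons, cut norm and distance, couplings and rearrangements," *New York J. Math. Monographs*, vol. 4, 2013, arXiv:1009.2376.

[7] R. Levie, W. Huang, L. Bucci, M. M. Bronstein, and G. Kutyniok, "Transferability of spectral graph convolutional neural networks," *J. Mach. Learn. Res.*, vol. 22, 2021, arXiv:1907.12972.

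[8] F. Kittaneh, "On Lipschitz functions of normal operators," *Proc. Amer. Math. Soc.*, vol. 94, 1985.

[9] R. V. Kadison, "Strong continuity of operator functions," *Pacific J. Math.*, vol. 26, no. 1, 1968.

[10] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, 1960.

[11] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, Academic Press, 1980.

[12] M. Doležal, J. Grebík, J. Hladký, I. Rocha, and V. Rozhoň, "Cut distance identifying graphon parameters over weak* limits," arXiv:1809.03797, 2018.
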